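# Upper confidence limits for the multiple correlation coefficient that are valid for all covariate distributions and efficient under normality

Claude

*Autonomous unpublished manuscript*

## Summary

When the ratio of dimension to sample size is bounded away from zero and one, confidence limits for the squared multiple correlation coefficient must remove a bias of constant order, and a model is used to justify the correction. We show that for the upper limit the model can be replaced by a check on the hat matrix and the residuals. The resulting limit has at least nominal asymptotic coverage, uniformly over all populations whose response has a bounded standardized moment of some order above four. Nothing is assumed about the covariates or the regression function. A companion lower limit for the error of the best linear predictor needs no moment condition at all. Both limits are trivial when the check fails. If the covariates follow an independent component model and all tails are light, the check passes with probability tending to one and the coverage is asymptotically exact, even for a nonlinear, heteroscedastic response. Under normality, with a coefficient strictly between zero and one, the upper limit differs from Fisher's exact limit by $o_p(n^{-1/2})$.

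*Some key words:* Distribution-free inference; Hat matrix; Independent component model; Multiple correlation; Stein's method.

## 1. Introduction

The squared multiple correlation coefficient $\rho^2$ is the largest fraction of the variance of a response that a linear combination of $p-1$ covariates can explain. An upper confidence limit for $\rho^2$ therefore bounds the performance of all linear predictors at once. The sample coefficient $R^2$ is too large by a nonvanishing amount when $p$ is proportional to the sample size $n$, and a sharp limit must subtract this amount with precision $n^{-1/2}$.

Fisher (1928) found the distribution of $R^2$ under normality. Zheng et al. (2014) obtained a normal approximation when $p/n\to q<1$ under an independent component model. Extensions cover more general component models (Li & Hong, 2024) and elliptical populations (Hong et al., 2025). Dicker (2014), Janson et al. (2017), Kong & Valiant (2018) and Hong et al. (2026) allow $p>n$, under conditions on the covariates. Leverage-based corrections allow general designs but require a linear or nearly linear regression function (Cattaneo et al., 2018; Kline et al., 2020). Under moment conditions alone, inference is available for fixed $p$ (Dedecker et al., 2024) and, for related functionals, for $p$ of smaller order than $n$ (Chang & Kuchibhotla, 2026).

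The closest work is that of Müller et al. (2025), who study lower confidence limits for the best risk in a model class that hold for every distribution. For linear predictors their limits do not exceed the training error, so the bias due to overfitting remains.

In this article we show that, for $p/n$ bounded away from zero and one, validity over all covariate distributions has no first-order cost at the normal model. Our upper limit is uniformly valid under a moment bound on the response alone. It is asymptotically exact for light-tailed data with independent component covariates, and under normality it attains the centring, rate and constant of Fisher's limit. The uniform guarantee is necessarily one-sided. The limit is informative only when the sample passes a check, which requires in particular that the leverages be nearly equal.

## 2. Multiple correlation and its upward bias

Let $Z_i=(x_i,y_i)$ $(i=1,\ldots,n)$ be independent copies of $(x,y)$, where $x\in\mathbb R^p$ has first component 1. Define
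$$
\sigma^2=\inf_\beta E(y-x^{\mathrm T}\beta)^2,\qquad \rho^2=1-\sigma^2/\mathrm{var}(y),
$$
the latter when $0<\mathrm{var}(y)<\infty$. These definitions need no moments of $x$. If $\sigma^2<\infty$ the infimum is attained, since the square-integrable variables $y-x^{\mathrm T}\beta$ form a finite-dimensional affine space. We write $\varepsilon=y-x^{\mathrm T}\beta$ at a minimizer.

Let $H$ be the orthogonal projection onto the column space of the design matrix, $h_i=H_{ii}$, and $M=I-H$. The residual vector is $r=M(y_1,\ldots,y_n)^{\mathrm T}$. Put $s^2=\|r\|^2/(n-p)$ and let $s_y^2$ be the sample variance of the response. The adjusted coefficient is $R_a^2=1-s^2/s_y^2$.

The adjustment can overcorrect. Let $g_0,\ldots,g_{p-1}$ be standard normal and $B$ a fair Bernoulli variable, all independent. Take covariates $B(g_1,\ldots,g_{p-1})$ and $y=Bg_1+(1-B)g_0$. Then $y$ is standard normal and $\rho^2=1/2$. The observations with $B=0$ force $\|r\|^2\ge n/2+o_p(n)$, so $R_a^2\le1-1/\{2(1-q)\}+o_p(1)$ when $p/n\to q\in(0,1)$. The coverage of the normal-theory upper limit tends to zero.

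One inequality nevertheless holds for all populations. For $i\ne j$ let
$$
t_{ij}=H_{ij}/\{(1-h_i)(1-h_j)\}^{1/2},
$$
defined by a limit in the Appendix if the denominator vanishes, and let $t_{ii}=0$.

**Theorem 1.** *For every distribution of $(x,y)$ and every square-integrable function $\psi$,*
$$
E\{t_{12}\,\psi(Z_1;Z_3,\ldots,Z_n)\,\psi(Z_2;Z_3,\ldots,Z_n)\}\ge0, \tag{1}
$$
*and the same holds with $H_{12}$ in place of $t_{12}$. Consequently, if $\sigma^2<\infty$,*
$$
E\|r\|^2\le E\sum_{i=1}^n(1-h_i)\varepsilon_i^2 . \tag{2}
$$

Equality in (2) is classical when the regression is linear. Thus nonlinearity can only add to the overfitting. A geometric analogue is the theorem of Wagner & Welzl (2001) that, among absolutely continuous distributions, symmetric ones maximize the probability that the convex hull of a sample contains the origin.

## 3. Confidence limits without a model

We assume throughout that, for a fixed $q_0>0$,
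$$
q_0\le q_n=p/n\le1-q_0 . \tag{3}
$$
Put $\mu=1-q_n$, $c=\mu(1-\mu)$, $e_i=r_i/s$ and $u_i=(y_i-\bar y)/s_y$. Our estimators are
$$
\hat\sigma^2=s^2\Big\{1+\frac1{n\mu^3}\sum_i(h_i-q_n)e_i^2\Big\},\qquad \hat\rho^2=1-\hat\sigma^2/s_y^2 .
$$
Writing $\mathrm{var}_n$ for the empirical variance with divisor $n$, let
$$
\hat v_0=\mathrm{var}_n(e_i^2/\mu^2)-2q_n/\mu^2,\qquad \hat v_1=\mathrm{var}_n(e_i^2/\mu^2-u_i^2)-2q_n/\mu^2 .
$$

To define the check, let $a_{ij}$ be the entries of $n^{1/2}(M-\mu I)$, and for $i\ne k$ set
$$
W_{1,ik}=\frac1n\sum_{j\ne i,k}(a_{ij}^2-c)(a_{kj}^2-c),\quad
W_{2,i}=\frac1n\sum_{j\ne i}(a_{ij}^2-c)e_j^2,\quad
W_{3,i}=\frac1n\sum_{j\ne i}a_{ij}^3e_j . \tag{4}
$$
Let $\ell=\exp\{(\log n)^{1/2}\}$. The basic check is that the design has rank $p$, that $s>0$, and that all of the numbers
$$
a_{ij},\quad e_i,\quad n^{1/10}W_{1,ik},\quad n^{1/10}W_{2,i},\quad n^{1/10}W_{3,i} \tag{5}
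$$
lie in $[-\ell,\ell]$. It takes $O(n^3)$ operations.

With $z_\alpha$ the upper $\alpha$ quantile of the standard normal distribution, define
$$
L=\hat\sigma^2-z_\alpha s^2(\hat v_0/n)^{1/2},\qquad U=\hat\rho^2+z_\alpha(1-R_a^2)(\hat v_1/n)^{1/2}. \tag{6}
$$
The check for $L$ is the basic check together with $\hat v_0\ge q_n$; if it fails, set $L=0$. The check for $U$ is the basic check together with $\hat v_1\ge q_n$ and $\max_i|u_i|\le\ell$; if it fails, set $U=1$. The following is our main result.

**Theorem 2.** *Let $0<\alpha<1$. Then*
$$
\limsup_{n\to\infty}\ \sup\ \mathrm{pr}(\sigma^2<L)\le\alpha,
$$
*where the supremum is over all $p$ satisfying (3) and all distributions of $(x,y)$. For any $\delta>0$ and $K<\infty$,*
$$
\limsup_{n\to\infty}\ \sup\ \mathrm{pr}(\rho^2>U)\le\alpha,
$$
*where the only further restrictions are $0<\mathrm{var}(y)<\infty$ and $E|y-Ey|^{4+\delta}\le K\,\mathrm{var}(y)^{2+\delta/2}$.*

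*In each case there is a nonrandom sequence $z_n\to z_\alpha$ such that, with $z_n$ in place of $z_\alpha$, the supremum is at most $\alpha$ for every $n$. Here $z_n=\infty$, meaning the trivial limit, is allowed for finitely many $n$.*

To show that the limits are sharp, we consider the covariate part of the model of Zheng et al. (2014). The statistics are affine invariant, so we may write it as
$$
x=\begin{pmatrix}1\\ D_2X\end{pmatrix},\qquad D_2D_2^{\mathrm T}=I_{p-1}, \tag{7}
$$
where $X$ has any number $m$ of independent components with mean 0 and variance 1. The response may depend on $X$ in an arbitrary way, and the population may change with $n$. Put $\tilde y=(y-Ey)/\mathrm{var}(y)^{1/2}$.

**Theorem 3.** *Assume (3), (7) and $\sigma^2>0$. Suppose that, for a fixed $K$ and all $k\ge2$, the $L_k$ norms of $\tilde y$, $\varepsilon/\sigma$ and the components of $X$ are at most $Kk^K$. Let*
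$$
v_0=\mathrm{var}(\varepsilon^2/\sigma^2)+\frac{2q_n}{1-q_n},\qquad v_1=\mathrm{var}(\varepsilon^2/\sigma^2-\tilde y^2)+\frac{2q_n}{1-q_n}.
$$
*Then both checks pass with probability tending to one, $\hat v_j-v_j\to0$ in probability for $j=0,1$, and*
$$
\frac{n^{1/2}(\hat\sigma^2-\sigma^2)}{\sigma^2v_0^{1/2}}\to N(0,1),\qquad \frac{n^{1/2}(\hat\rho^2-\rho^2)}{(1-\rho^2)v_1^{1/2}}\to N(0,1)
$$
*in distribution. In particular, the coverage probabilities of $L$ and $U$ tend to $1-\alpha$.*

**Corollary 1.** *If the response and covariates are jointly normal with nonsingular covariance, $\rho^2\in(0,1)$ is fixed and $q_n\to q\in(0,1)$, then $U=U_F+o_p(n^{-1/2})$. Here $U_F$ is the exact upper limit obtained by inverting Fisher's distribution of $R^2$.*

Under normality $R^2$ is a maximal invariant with monotone likelihood ratio (Anderson, 2003, § 4.4), so $U_F$ is the most accurate invariant limit. Hence an invariant procedure that is required to be valid only for normal data cannot improve on $U$ there to first order. In this case $v_1=4\rho^2+2q_n/(1-q_n)$, and $(1-\rho^2)^2v_1$ tends to the variance in equation (5) of Zheng et al. (2014).

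Passing the check does not show that (7) holds, nor even that $\hat\rho^2$ is consistent. Theorem 2 says that departures which escape the check act in the conservative direction.

The proof chooses $\psi$ in (1) so as to obtain, up to a cut-off, $E\{Sf(S)-f'(S)\}\le o(1)$ for the studentized statistic $S$ and suitable $f\ge0$. This is one half of the characterization of the normal law by Stein (1972). Terms involving the unobserved $\varepsilon_i$ are cancelled by a correction to $\psi$ that resembles Tweedie's formula (Efron, 2011). The leave-one-out calculations are in the tradition of El Karoui et al. (2013), but for Theorem 2 they are deterministic consequences of the check.

## 4. Scope of the results

Theorem 2 has no two-sided version, by an argument in the manner of Bahadur & Savage (1956).

**Proposition 1.** *Fix $n$, $p$ and a law for $y$ with finite positive variance. If a statistic $L'$ satisfies $\mathrm{pr}(L'\le\rho^2)\ge1-\alpha$ for all populations with this marginal law, then $\mathrm{pr}(L'>0)\le\alpha$ for all of them.*

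Some restriction on the dimension is also needed. For regression without an intercept on $d\ge n+2$ centred normal covariates, with a joint density, any distribution-free lower limit for $\sigma^2$ is positive with probability at most $\alpha+\{n/(d-n-1)\}^{1/2}/2$ (Müller et al., 2025, Theorem 7 and Corollary 9).

Our proof of uniform validity has an error term of order $(\log n)^{-1/2}$, and we have not made $z_n$ explicit or studied small samples numerically. Efficient limits for designs with substantially unequal leverages are not obtained here.

## Appendix

### *Proof of Theorem 1*

For $\lambda>0$, let $M^\lambda$ be the inverse of $I+\lambda^{-1}(x_i^{\mathrm T}x_j)_{i,j}$, so that $M^\lambda\to M$ as $\lambda\downarrow0$. Fix $Z_3,\ldots,Z_n$ and put $b_{ij}=x_i^{\mathrm T}(\lambda I+\sum_{k\ge3}x_kx_k^{\mathrm T})^{-1}x_j$ for $i,j\le2$. By the Schur complement formula, the leading $2\times2$ block of $M^\lambda$ is the inverse of $I_2+(b_{ij})$. Hence
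$$
t^\lambda_{12}:=\frac{-M^\lambda_{12}}{(M^\lambda_{11}M^\lambda_{22})^{1/2}}=\frac{b_{12}}{\{(1+b_{11})(1+b_{22})\}^{1/2}},\qquad
-M^\lambda_{12}=\frac{\sum_{k\ge0}(t_{12}^\lambda)^{2k+1}}{\{(1+b_{11})(1+b_{22})\}^{1/2}} .
$$
The first is a positive semidefinite kernel in $(x_1,x_2)$. So is the second, by the Schur product theorem. Both are bounded by one.

Since the $b_{ij}$ are rational in $\lambda$, the limit $t_{12}=\lim_{\lambda\downarrow0}t_{12}^\lambda$ exists. It agrees with the formula in § 2 when $M_{11}M_{22}>0$. The limits $t_{12}$ and $H_{12}$ are bounded positive semidefinite kernels, and integration over the independent pair $Z_1,Z_2$ gives (1) and its analogue. Then (2) follows from
$$
\|r\|^2=\sum_i(1-h_i)\varepsilon_i^2-\sum_{i\ne j}H_{ij}\varepsilon_i\varepsilon_j .
$$
We note for later use that, with $t=(t_{ij})$, the matrix $I-t$ is positive semidefinite, being a limit of correlation matrices. ∎

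### *Proof of Proposition 1*

Independently with probability $\eta$, add $\lambda$ times an independent standard normal vector to the nonconstant covariates. The law of the sample changes by at most $n\eta$ in total variation. The risk of a linear predictor increases by $\eta\lambda^2$ times the squared norm of its slope, so $\rho^2\to0$ as $\lambda\to\infty$. Thus $\mathrm{pr}(L'>b)\le\alpha+n\eta$ under the original law, for all $b,\eta>0$. ∎

# Supplementary material

After fixing conventions, we prove Theorem 2 in § S1, and Theorem 3 and Corollary 1 in § S2. Both theorems rest on the deterministic expansion (S2), which is proved in § S3.

**Assumptions.** If $\sigma^2=\infty$ there is nothing to prove, and if $\sigma^2=0$ the checks fail. We therefore rescale so that $\sigma^2=1$. The two limits are treated together by setting
$$
w=1\ \text{ for }L,\qquad w=\min(\tilde y^2,\ell^3)\ \text{ for }U .
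$$
In both cases $Ew^2$ is bounded. We take $n$ large. Constants $C$ depend only on $q_0,\delta,K$ and the fixed functions chosen below. The symbol $\tilde O(b)$ denotes a quantity bounded in absolute value by $C\ell^Cb$; recall that $\ell=n^{o(1)}$.

**Notation.** The following statistics are defined for samples of any size between $n/2$ and $n$, with the numbers $n,\mu,c,\ell$ held fixed. A superscript $(l)$ means that a statistic is computed without observation $l$. Products of vectors are entrywise, $\langle f\rangle=n^{-1}\sum_if_i$, and $M_0$ is the off-diagonal part of $M$, so $\|M_0\|\le1$. Put $a_i=a_{ii}$ and
$$
s^2=\langle r^2\rangle/\mu,\qquad d_i=r_i^2/\mu^2-w_i,\qquad T=n^{1/2}(s^2-\langle w\rangle)-\mu^{-3}\langle a(r^2-cs^2)\rangle,
$$
$$
V=\langle(r^2/\mu^2-s^2w)^2\rangle-\langle r^2/\mu^2-s^2w\rangle^2-2(1-\mu)s^4/\mu^2 .
$$
Let $S=T/V^{1/2}$ when $V>0$. For a sample of size $n$ and rank $p$ we have $\langle a\rangle=0$, so $T=n^{1/2}(\hat\sigma^2-\langle w\rangle)$.

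The *coordinates* $E_\nu$ of a sample are the numbers (5), with $r$ in place of $e$ in both (4) and (5). Each coordinate is attached to one or two observations. A sample is *regular* if $\max_\nu|E_\nu|\le3\ell^3$. Let
$$
\Lambda=\log\sum_\nu2\cosh E_\nu,\qquad \chi=\min\{1,(3-\log\Lambda/\log\ell)_+\}.
$$
Then $\max|E_\nu|\le\Lambda\le\max|E_\nu|+3\log n$. Also $\chi=1$ if $\Lambda\le\ell^2$, and $\chi=0$ if $\Lambda\ge\ell^3$.

Fix a smooth $\kappa:\mathbb R\to[0,1]$ equal to 0 below $q_0/8$ and to 1 above $q_0/4$. For a smooth $\varphi$ whose derivative has compact support, let
$$
\mathcal A(z)=z\varphi(z)^2-2\varphi(z)\varphi'(z),\qquad \Psi(T,V)=\kappa(V)V^{-1/4}\varphi(T/V^{1/2}),
$$
with $\Psi=0$ where $\kappa=0$. The function $\Psi$ and its first two derivatives are bounded. Define
$$
G=\chi\Psi(T,V),\qquad \dot G=\chi\,\frac{\partial\Psi}{\partial T}(T,V),\qquad F_i=-\frac{\dot G\,d_ir_i}{\mu}-\frac{G\,a_ir_i}{2\mu^2},
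$$
$$
\psi_{ij}=\varepsilon_iG^{(j)}+n^{-1/2}F_i^{(j)},\qquad Q=\sum_{i\ne j}t_{ij}\psi_{ij}\psi_{ji},\qquad \Gamma=\sum_i(\varepsilon_i^2-w_i)(G^{(i)})^2 .
$$
Because of the factor $\chi$, we have $F_i=\tilde O(1)$ on every sample. For a random sample of size $k$, Theorem 1 and independence give
$$
EQ\ge0,\qquad E\Gamma=k\,E(\varepsilon^2-w)\,E\{(G^{(1)})^2\}. \tag{S1}
$$

Lemma 3 shows that for every sample there is a $Y$ with $0\le Y\le\tilde O(1)\|\varepsilon\|_\infty^2$ such that
$$
\begin{aligned}
&\big|n^{-1/2}(\Gamma-Q-Y)-\chi^2\kappa(V)^2\mathcal A(S)\big|\\
&\qquad\le\frac{C(1+\langle\varepsilon^2\rangle+\langle w^2\rangle)}{\log\ell}+\tilde O(n^{-1/2})\|\varepsilon\|_\infty+\tilde O(1)\,I(|\langle w\rangle-1|>n^{-1/4}).
\end{aligned}\tag{S2}
$$

## S1. Uniform validity

All $o(1)$ terms in this section are uniform over the populations in Theorem 2. Let $\mathcal E$ be the event that the limit misses its target. The check passes on $\mathcal E$.

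**Reduction.** By the inequalities of Markov and Chebyshev, we may discard an event of probability $o(1)$ and assume that $s^2\le\ell^{1/2}$. For $U$ we may also assume that the sample mean and variance of the $\tilde y_i$ are within $\ell n^{-1/2}$ of 0 and 1.

The check for $U$ then forces $\tilde y_i^2\le\ell^3$ for every $i$. If $\mathrm{pr}(\tilde y^2>\ell^3)>n^{-1}\log n$, this has probability at most $1/n$ and we are done. Otherwise Hölder's inequality gives
$$
0\le1-Ew\le C(n^{-1}\log n)^{(2+\delta)/(4+\delta)}=o(n^{-1/2}). \tag{S3}
$$
For $L$ we have $Ew=1$.

In either case, on what remains of $\mathcal E$,
$$
\hat\sigma^2-z_\alpha s^2(\hat v/n)^{1/2}>\langle w\rangle+\tilde O(n^{-1}),
$$
where $\hat v$ is the relevant variance estimate. The check gives $\hat\sigma^2=s^2\{1+\tilde O(n^{-1/2})\}$ and $q_0\le\hat v=\tilde O(1)$, so $s^2\ge1-o(1)$. Also $V=s^4\hat v+\tilde O(n^{-1/2})$. Therefore
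$$
\max|E_\nu|\le\ell^{3/2},\qquad V\ge q_0/2,\qquad T\ge z_\alpha V^{1/2}-o(1).
$$

**Truncation.** Delete the observations with $|\varepsilon_i|>n^{1/3}$. With probability at least $1-1/\ell$ there are at most $\ell n^{1/3}$ of them. By Lemma 1(a) and (b), each deletion from a regular sample changes $T$, $V$ and every remaining coordinate by $\tilde O(n^{-2/5})$. By induction the sample stays regular, and the total changes are $\tilde O(n^{-1/15})$. Hence, for any fixed $z<z_\alpha$, the reduced sample satisfies
$$
\chi=\kappa(V)=1,\qquad S\ge z. \tag{S4}
$$

Given the set of deleted indices, the reduced sample is a random sample from the population conditioned on $|\varepsilon|\le n^{1/3}$. It suffices to bound the probability of (S4) under this law, uniformly over sample sizes in $[n-\ell n^{1/3},n]$.

Since $\varepsilon^2>w$ on the deleted set, (S3) gives $E(\varepsilon^2-w)\le o(n^{-1/2})$ under the conditioned law. Moreover $E\varepsilon^2\le1$, $Ew^2\le C$ and $E\langle w\rangle=1+o(n^{-1/2})$. Thus the indicator in (S2) has expectation $O(n^{-1/2})$. As $\|\varepsilon\|_\infty\le n^{1/3}$, the right side of (S2) has expectation $O(1/\log\ell)$. Using (S1) and $Y\ge0$, we obtain
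$$
E\{\chi^2\kappa(V)^2\mathcal A(S)\}\le o(1). \tag{S5}
$$

**Choice of $\varphi$.** Let $N_0$ be standard normal, let $z$ be any real number, and let $\mathrm{pr}(N_0\ge z)<\alpha'<1$. We construct $\varphi$ such that
$$
\mathcal A(b)\ge I(b\ge z)-\alpha'\qquad(b\in\mathbb R). \tag{S6}
$$
Take a smooth nondecreasing $h$ with $I(b\ge z)\le h(b)\le1$ and $\alpha_1=Eh(N_0)<\alpha'$. The function
$$
f_0(b)=e^{b^2/2}\int_b^\infty\{h(u)-\alpha_1\}e^{-u^2/2}\,\mathrm du
$$
is smooth, positive and bounded, and $bf_0(b)-f_0'(b)=h(b)-\alpha_1$.

Let $\theta(b)=\theta_0(b/B)$, where $B>|z|$ and $\theta_0:\mathbb R\to[0,1]$ is smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
$$
\varphi=\{\theta^2f_0+(1-\theta)^2I(b>0)\}^{1/2}.
$$
This function is smooth, its derivative has compact support, and
$$
\mathcal A(b)=\theta^2(h-\alpha_1)+b(1-\theta)^2I(b>0)+O(1/B).
$$
The first two terms sum to $h-\alpha_1$ for $|b|\le B$, and to at least $-\alpha_1$ for $b<-B$. For $b>B$ their sum is at least $1-\alpha_1-2(1-\theta)+B(1-\theta)^2\ge1-\alpha_1-1/B$. So (S6) holds for large $B$.

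By (S5) and (S6), the probability of (S4) is at most $\alpha'+o(1)$. Letting $z\uparrow z_\alpha$ and $\alpha'\downarrow\alpha$ proves the two asymptotic statements.

For each integer $j\ge1$, the critical value $z_\alpha+1/j$ therefore gives error probability at most $\alpha$ for all $n\ge n_j$, where we may take $n_1<n_2<\cdots$. Set $z_n=z_\alpha+1/j$ for $n_j\le n<n_{j+1}$, and $z_n=\infty$ for $n<n_1$. This completes the proof of Theorem 2. ∎

## S2. Asymptotic normality

Assume the conditions of Theorem 3. An event is *negligible* if its probability is smaller than every power of $1/n$. Write $\xi\prec b$ if $|\xi|\le(\log n)^Cb$ outside a negligible event, uniformly in any indices. This holds if $\|\xi\|_{L_k}\le(Ck)^Cb$ for all $k$, by Markov's inequality with $k=(\log n)^2$.

### S2.1. The coordinates are small

Martingale differences $\Delta_j$ satisfy $\|\sum\Delta_j\|_{L_k}\le Ck(\sum\|\Delta_j\|_{L_k}^2)^{1/2}$ (Burkholder, 1973). Iterating this bound gives, for a nonrandom vector $b$, matrix $B$ and symmetric array $\Theta$,
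$$
b^{\mathrm T}x\prec\|b\|,\qquad x^{\mathrm T}Bx-\mathrm{tr}B\prec\|B\|_F, \tag{S7}
$$
$$
\sum_{f,g,h}\Theta_{fgh}X_fX_gX_h\prec\|\Theta\|_F+\Big\{\sum_g\Big(\sum_f\Theta_{ffg}\Big)^2\Big\}^{1/2}+\sum_f|\Theta_{fff}|. \tag{S8}
$$
For (S8), first split the sum into terms in $X_fX_gX_h$ and $(X_f^2-1)X_g$ with distinct indices, terms in $X_g$ and $X_f^3-EX_f^3$, and the mean.

Let $A=\sum x_jx_j^{\mathrm T}$, and let $A_i$ and $A_{ij}$ omit the indicated observations. We use Theorem 1.5 of Chafaï & Tikhomirov (2018). Under (3) it gives
$$
\liminf E\lambda_{\min}(A)/(n^{1/2}-p^{1/2})^2\ge1
$$
for centred isotropic vectors satisfying two conditions. The squares of their one-dimensional projections must be uniformly integrable. Also, uniformly over orthogonal projections $\Pi$ of rank $k\to\infty$, one must have $\|\Pi x\|^2\le k+o(k)$ with probability $1-o(1)$.

Both conditions follow from the moment bounds behind (S7). Multiplying $x$ by an independent random sign centres it without changing $A$, so the theorem applies.

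Next, $n-\lambda_{\min}(A)=\sup_{\|b\|=1}\sum_j\{1-(b^{\mathrm T}x_j)^2\}$. The summands are centred, at most one, and of bounded variance, and the supremum is at most $n$. By Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5), it exceeds its mean by $\eta n$ with probability at most $\exp(-\eta^2n/C)$, for $0<\eta<1$. The same applies to $n-2$ observations. Hence, outside a negligible event,
$$
\|A_{ij}^{-1}\|\le C/n\quad\text{for all } i\ne j. \tag{S9}
$$

Fix $i$ and put $b_j=A_i^{-1}x_j$ for $j\ne i$. The matrix with columns $b_j$ is independent of $Z_i$ and has norm $O(n^{-1/2})$, because $\sum b_jb_j^{\mathrm T}=A_i^{-1}$. We have
$$
M_{ii}=(1+x_i^{\mathrm T}A_i^{-1}x_i)^{-1},\qquad M_{ij}=-M_{ii}b_j^{\mathrm T}x_i,\qquad r_i=M_{ii}\Big(\varepsilon_i-x_i^{\mathrm T}\sum_{j\ne i}b_j\varepsilon_j\Big). \tag{S10}
$$
Thus (S7) gives $a_{ij}\prec1$ for $j\ne i$, and $r_i\prec1$. By (S7) and interlacing, $x_i^{\mathrm T}A_i^{-1}x_i-\mathrm{tr}A^{-1}\prec n^{-1/2}$. The $M_{ii}$ therefore agree to this precision. Their average is $\mu$, so $a_i\prec1$.

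Since $b_j=M_{jj}^{(i)}A_{ij}^{-1}x_j$, the same argument gives $\|b_j\|^2-\mu^2\mathrm{tr}A^{-2}\prec n^{-3/2}$. Let $g_j\prec1$ be numbers that do not depend on $Z_i$. Then $\|\sum g_jb_jb_j^{\mathrm T}\|_F\prec n^{-1/2}$, so
$$
\sum_{j\ne i}M_{ij}^2g_j-\mu^4\,\mathrm{tr}A^{-2}\sum_{j\ne i}g_j\prec n^{-1/2}.
$$
Taking $g_j=1$ and using $\sum_{j\ne i}M_{ij}^2=M_{ii}(1-M_{ii})$ shows that $n\mu^4\mathrm{tr}A^{-2}-c\prec n^{-1/2}$. Hence
$$
n^{-1}\sum_{j\ne i}(a_{ij}^2-c)g_j\prec n^{-1/2}.
$$
Apply this with $g_j=(r_j^{(i)})^2$ and with $g_j=\{(a_{kj}^{(i)})^2-c\}I(j\ne k)$. By (S12) below, removing the superscripts changes these numbers by $\prec n^{-1/2}$. Thus $W_{1,ik},W_{2,i}\prec n^{-1/2}$.

For $W_{3,i}$, take $g_j=r_j^{(i)}$. To obtain $W_{3,i}\prec n^{-1/2}$ it suffices to show that $\sum_jg_j(b_j^{\mathrm T}x_i)^3\prec n^{-1}$. Write $b_j^{\mathrm T}x_i=b_{j0}+\tilde b_j^{\mathrm T}X$, where $X$ is the latent vector of observation $i$.

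For any fixed vector $v$ we have $v^{\mathrm T}b_j\prec\|v\|/n$. In particular $b_{j0}\prec n^{-1}$, and dropping $b_{j0}$ changes the sum by $\prec n^{-1}$. The columns of $D_2$ have norms at most one and squared norms summing to $p-1$. Minkowski's inequality, applied conditionally on $A_{ij}$, therefore gives $\sum_f|\tilde b_{jf}|^3\prec n^{-2}$.

Now apply (S8) to $\Theta=\sum_jg_j\tilde b_j^{\otimes3}$. The last term is $\prec n^{-1}$ by the preceding bound. The middle term is $\|\sum_jg_j\|\tilde b_j\|^2\tilde b_j\|\prec n^{-1}$. Finally,
$$
\|\Theta\|_F^2=\sum_{j,k}g_jg_k(\tilde b_j^{\mathrm T}\tilde b_k)^3\le Cn^{-3}\|g\|^2\prec n^{-2},
$$
since the operator norm is submultiplicative under entrywise products.

We have proved that $\max|E_\nu|\prec1$. By Lemma 1(a), outside a negligible event $\chi=1$ for the sample and for all subsamples omitting one or two observations.

### S2.2. The variance estimate

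Put $\xi=r-\mu\varepsilon$. Let $f_i$ be a fixed polynomial in $(\xi_i,\varepsilon_i,w_i)$, with derivative $f_i'$ in $r_i$. We claim that
$$
\langle f\xi\rangle-cs^2\langle f'\rangle\to0\quad\text{in probability}. \tag{S11}
$$
Since $\|r\|\le\|\varepsilon\|$, negligible events may be ignored in computing moments. The Efron–Stein inequality and Lemma 1(a) show that the left side has variance $\tilde O(n^{-1})$.

By Lemma 2 with unit weights, the left side equals $\langle\varepsilon g\rangle+\tilde O(n^{-1/20})$, where $g_j=\sum_{i\ne j}M_{ij}f_i^{(j)}$. By (S10), $g_j=-M_{jj}x_j^{\mathrm T}b$, where $b=A_j^{-1}\sum_{i\ne j}x_if_i^{(j)}$ does not depend on $Z_j$ and has norm $\tilde O(1)$. Set $b=0$ on the negligible event where it is undefined or this bound fails. Since $E(x\varepsilon)=0$ and $M_{jj}-\mu\prec n^{-1/2}$, we get $E(\varepsilon_jg_j)=\tilde O(n^{-1/2})$. This proves (S11).

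Take $f$ to be a power of $\xi$ times a monomial in $(\varepsilon,w)$. Then (S11) is the recursion for normal moments. So, up to $o_p(1)$, the empirical joint moments of $(\xi,\varepsilon,w)$ are those obtained when $\xi$ is $N(0,cs^2)$ and independent of $(\varepsilon,w)$.

In particular $\mu s^2=\langle r^2\rangle=\mu^2+cs^2+o_p(1)$, which gives $s^2=1+o_p(1)$. With $\tau=q_n/\mu$, the variable $r/\mu$ has the limiting moments of $\varepsilon$ plus independent $N(0,\tau)$ noise. Hence
$$
V=\mathrm{var}(\varepsilon^2-w)+4\tau+2\tau^2-2\tau(1+\tau)+o_p(1)=\mathrm{var}(\varepsilon^2-w)+2\tau+o_p(1).
$$
The truncation in $w$ changes its moments by less than any power of $1/n$. Thus $\hat v_j-v_j\to0$ in probability. Since $v_j\ge2q_n$, $\tilde y_i\prec1$ and $\ell$ exceeds every power of $\log n$, both checks pass with probability tending to one.

### S2.3. The inequality becomes an equality

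Define $\zeta$ by
$$
(M_{11}^{(2)})^{1/2}\psi_{12}=\mu^{1/2}\varepsilon_1G^{(1,2)}+\zeta,
$$
where $G^{(1,2)}$ omits both observations. By § S2.1 and Lemma 1, $\zeta=\tilde O(n^{-1/2})$ outside a negligible event. Always $|\zeta|\le C(1+|\varepsilon_1|)$, so $E\zeta^2=\tilde O(n^{-1})$.

Let $E_*$ denote expectation given $Z_3,\ldots,Z_n$. When $\|A_{12}^{-1}\|\le C/n$, we have $t_{12}=(M_{11}^{(2)}M_{22}^{(1)})^{1/2}x_1^{\mathrm T}A_{12}^{-1}x_2$. Using $E(x\varepsilon)=0$ and then Bessel's inequality,
$$
E_*(t_{12}\psi_{12}\psi_{21})=\|A_{12}^{-1/2}E_*(x_1\zeta)\|^2\le Cn^{-1}E_*\zeta^2 .
$$
With (S9), this gives $EQ=\tilde O(1)$. Also $EY=\tilde O(1)$, and $E\Gamma=o(1)$ by (S1). Therefore (S2) yields $E\{\chi^2\kappa(V)^2\mathcal A(S)\}\to0$ for every admissible $\varphi$.

We have $\mathrm{pr}\{\chi=\kappa(V)=1\}\to1$. So (S6) gives $\limsup\mathrm{pr}(S\ge z)\le\mathrm{pr}(N_0\ge z)$ for all real $z$. Replacing $\varphi(b)$ by $\varphi(-b)$ replaces $\mathcal A(b)$ by $-\mathcal A(-b)$, and gives the same bound for $-S$. Hence $S\to N(0,1)$.

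For $w=1$ we have $T=n^{1/2}(\hat\sigma^2-1)$. For the other choice of $w$, we have $T=n^{1/2}(\rho^2-\hat\rho^2)/(1-\rho^2)+o_p(1)$. Theorem 3 follows. ∎

*Proof of Corollary 1.* Under normality, given the covariates, $\sum(q_n-h_i)r_i^2$ has mean $\sum(h_i-q_n)^2\prec1$ and variance at most twice this. Thus $\hat\rho^2=R_a^2+o_p(n^{-1/2})$, and
$$
U=R_a^2+z_\alpha\omega n^{-1/2}+o_p(n^{-1/2}),\qquad \omega^2=(1-\rho^2)^2\{4\rho^2+2q/(1-q)\}.
$$
Theorem 3 applies along every sequence of normal populations with $\rho_n^2\to\rho^2$. Along such a sequence the $\alpha$ quantile of $R_a^2$ is therefore $\rho_n^2-z_\alpha\omega n^{-1/2}+o(n^{-1/2})$. This quantile is increasing in $\rho_n^2$, and inverting it gives the same expansion for $U_F$. ∎

## S3. Some lemmas

The results of this section are deterministic. The residual space without observation $l$ consists of those vectors in the range of $M$ that vanish at $l$. Hence, if $M_{ll}>0$ and $i,j\ne l$,
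$$
M_{ij}^{(l)}=M_{ij}-\frac{M_{il}M_{lj}}{M_{ll}},\qquad r_i^{(l)}=r_i-\frac{M_{il}r_l}{M_{ll}},\qquad \|r^{(l)}\|^2=\|r\|^2-\frac{r_l^2}{M_{ll}} . \tag{S12}
$$
If $M_{ll}=0$, the remaining entries do not change.

**Lemma 1.** *Statements (a)–(c) hold for every regular sample.*

(a) *Let $I$ contain at most two indices, and let $W=n^{-1}\sum_{j\notin I}P_j$. Here $P_j$ is a polynomial of bounded degree in $r_j$ and $a_{ij}$ $(i\in I)$, whose coefficients are functions of $Z_j$ of size $\tilde O(1)$. Then $\sum_{l\notin I}(W^{(l)}-W)^2=\tilde O(n^{-1})$. The same bound holds for $V$. A deletion changes each remaining coordinate by $\tilde O(n^{-2/5})$.*

(b) *We have $n^{1/2}(T^{(l)}-T)=\gamma-d_l+\eta_l$, where $\gamma=\tilde O(1)$ does not depend on $l$, $\|\eta\|_\infty=\tilde O(1)$ and $\|\eta\|=\tilde O(n^{2/5})$.*

(c) *We have $|\chi^{(l)}-\chi|\le C\omega_l+b_l$, where $\omega_l,b_l\ge0$, $\sum\omega_l\le2$ and $\|b\|+\|rb\|\le C(1+s)/\log\ell$.*

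(d) *If a sample is not regular, then $\chi^{(l)}\ne0$ for at most $C$ indices $l$.*

*Proof.* (a) By (S12), each argument $v_j$ of $P_j$, whether $r_j$ or $a_{ij}$, changes by $-M_{jl}v_l/M_{ll}=\tilde O(n^{-1/2})$. Taylor expansion gives
$$
n(W^{(l)}-W)=-\sum_v\frac{v_l}{M_{ll}}(M_0\,\partial_vP)_l+\tilde O(1),
$$
where the vector $\partial_vP$ is set to zero on $I$. As a vector in $l$, the right side has norm $\tilde O(n^{1/2})$. The statistic $V$ is a polynomial in such averages. The claim about the coordinates follows from this bound and (S12). Only the bounds on $a_{ij}$ and $r_i$ have been used.

(b) Put $\zeta_i=M_{ii}-\mu$, so that
$$
n^{1/2}T=\|r\|^2/\mu-\sum w_i-\mu^{-3}\Big(\sum\zeta_ir_i^2-cs^2\sum\zeta_i\Big).
$$
The first two terms change by $-d_l+\tilde O(n^{-1/2})$. The sum $\sum\zeta_ir_i^2$ changes by
$$
-\mu^{-1}\sum_{i\ne l}M_{il}^2r_i^2-2r_l\{M_0(\zeta r)\}_l/M_{ll}+\tilde O(n^{-1/2}).
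$$
The first term here is $-cs^2+\tilde O(n^{-1/10})$, by the bound on $W_{2,l}$. The second has norm $\tilde O(1)$ as a vector in $l$. Finally, the trace of $M$ falls by one, so $cs^2\sum\zeta_i$ changes by $-cs^2(1-\mu)+\tilde O(n^{-1/2})$.

(c) Let $\pi_\nu$ be proportional to $\cosh E_\nu$, with sum one. Let $\omega_l$ be the total weight of the coordinates attached to $l$, so that $\sum\omega_l\le2$. Put $\delta_{\nu l}=|E_\nu^{(l)}-E_\nu|$ if $\nu$ is not attached to $l$, and $\delta_{\nu l}=0$ otherwise. By (a), $\delta_{\nu l}=o(1)$, and so
$$
\exp(\Lambda^{(l)}-\Lambda)=1-\omega_l+O\Big(\sum_\nu\pi_\nu\delta_{\nu l}\Big).
$$
If $\omega_l\le1/2$, it follows that $|\Lambda^{(l)}-\Lambda|\le C(\omega_l+\sum_\nu\pi_\nu\delta_{\nu l})$. Since $\Lambda\ge\log n$, the asserted inequality holds with
$$
b_l=C\sum_\nu\pi_\nu\delta_{\nu l}/(\Lambda\log\ell).
$$
If $\omega_l>1/2$ it holds trivially.

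When $E_\nu$ is $a_{ij}$ or $r_i$, (S12) gives $\delta_{\nu l}\le C\Lambda|M_{il}|I(l\ne i)$. The bound on $W_{2,i}$ gives $\sum_{l\ne i}M_{il}^2(1+r_l^2)\le2+s^2$. For the other coordinates, $\sum_l\delta_{\nu l}^2(1+r_l^2)=\tilde O(n^{-4/5})$ by (a). Minkowski's inequality now yields the bound on $b$.

(d) Suppose that $J=\{l:\chi^{(l)}\ne0\}$ has more than $C_0+2$ elements. For $l\in J$, all coordinates of the sample without $l$ are at most $\ell^3$ in absolute value. Since $M_{ii}\ge M_{ii}^{(l)}$, all $M_{ii}\ge\mu/2$.

Put $\beta_0=n^{-1/2}\max|a_{ij}|$. For any $i,j$ we have $\sum_l|M_{il}M_{lj}|\le1$, so some $l\in J\setminus\{i,j\}$ has $|M_{il}M_{lj}|\le1/C_0$. By (S12),
$$
\beta_0\le\ell^3n^{-1/2}+2/(\mu C_0)\le\mu/4
$$
if $C_0$ is large. Applying (S12) again,
$$
\beta_0\le\ell^3n^{-1/2}+2\beta_0^2/\mu,\qquad \|r\|_\infty\le\ell^3+(2\beta_0/\mu)\|r\|_\infty .
$$
Hence all $|a_{ij}|$ and $|r_i|$ are at most $2\ell^3$. The proof of (a) then bounds the other coordinates by $\ell^3+1$, so the sample is regular. ∎

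**Lemma 2.** *Consider a regular sample. Let $f_i$ be either $a_ir_i$, or a polynomial of bounded degree in $r_i$ whose coefficients are functions of $Z_i$ of size $\tilde O(1)$. Let $f_i'$ be its derivative in $r_i$. Let $b_0$ and the weights $b_i$ be bounded, with $\sum(b_i-b_0)^2=\tilde O(1)$. Then $g_j=\sum_{i\ne j}M_{ij}b_if_i^{(j)}$ satisfies*
$$
\big\|g-b_0\{(M-\mu I)f-(1-\mu)\langle f'\rangle r\}\big\|=\tilde O(n^{9/20}).
$$

*Proof.* By (S12),
$$
f_i^{(j)}=f_i-\mu^{-1}f_i'M_{ij}r_j-\mu^{-1}n^{1/2}M_{ij}^2r_i+\tilde O(n^{-1}),
$$
where the third term is present only if $f_i=a_ir_i$. We bound the four contributions to $g$.

The first is $M_0(bf)$, which is within $\tilde O(1)$ of $b_0(M-\mu I)f$ in norm.

For the second, let $N_{ij}=M_{ij}^2-c/n$ for $i\ne j$, and $N_{ii}=0$. The off-diagonal entries of $N^2$ are $W_{1,ik}/n$ and its diagonal entries are $\tilde O(n^{-1})$. So $\|N\|=\tilde O(n^{-1/20})$. The second contribution is therefore $-b_0(c/\mu)\langle f'\rangle r$, up to a vector of norm $\tilde O(n^{9/20})$.

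The third contribution has $j$th entry $-b_0\mu^{-1}W_{3,j}+\tilde O(n^{-1/2})=\tilde O(n^{-1/10})$. The fourth has entries $\tilde O(n^{-1/2})$. ∎

**Lemma 3.** *For every sample there is a $Y$ with $0\le Y\le\tilde O(1)\|\varepsilon\|_\infty^2$ for which (S2) holds.*

*Proof.* Put $v_i=\varepsilon_iG^{(i)}$. Expanding $Q$ gives
$$
\Gamma-Q=v^{\mathrm T}(I-t)v-\sum_iw_i(G^{(i)})^2-Q_1-Q_2, \tag{S13}
$$
where
$$
Q_1=2n^{-1/2}\sum_j\varepsilon_j\sum_{i\ne j}t_{ij}G^{(i)}F_i^{(j)},\qquad Q_2=n^{-1}\sum_{i\ne j}t_{ij}F_i^{(j)}F_j^{(i)} .
$$

If the sample is not regular, then $\chi=0$. By Lemma 1(d), each sum in (S13) has at most $C$ nonzero terms. The conclusion holds with $Y=v^{\mathrm T}(I-t)v$, which is nonnegative by the last remark in the proof of Theorem 1.

Suppose now that the sample is regular. Write $\approx$ for equality up to $n^{1/2}$ times the right side of (S2). We shall use $r=M\varepsilon$, $r^{\mathrm T}\varepsilon=n\mu s^2$ and $s^2\le\langle\varepsilon^2\rangle/\mu$.

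By Lemma 1(a), (b) and Taylor expansion of $\Psi$,
$$
G^{(i)}=G+n^{-1/2}\dot G(\gamma-d_i)+\eta_i'+O(|\chi^{(i)}-\chi|),\qquad \|\eta'\|=\tilde O(n^{-1/10}). \tag{S14}
$$
Lemma 1 also gives
$$
\sum_i\{(G^{(i)}-G)^2+(\dot G^{(i)}-\dot G)^2\}=\tilde O(1). \tag{S15}
$$

*Step 1: the first two terms of (S13).* Let $\tilde v_i=v_i/M_{ii}^{1/2}$ and $Y=\|M(\tilde v-\mu^{-1/2}G\varepsilon)\|^2$. The required bound on $Y$ follows from (S15) and $M_{ii}-\mu=\tilde O(n^{-1/2})$. We have
$$
v^{\mathrm T}(I-t)v=\|M\tilde v\|^2=Y+2G\sum_i\frac{r_i\varepsilon_iG^{(i)}}{(\mu M_{ii})^{1/2}}-nG^2s^2,
$$
$$
\sum_iw_i(G^{(i)})^2=nG^2\langle w\rangle+2G\sum_iw_i(G^{(i)}-G)+\tilde O(1).
$$
Insert (S14) and the expansion $(\mu M_{ii})^{-1/2}=\mu^{-1}-n^{-1/2}a_i/(2\mu^2)+\tilde O(n^{-1})$. The terms involving $\chi^{(i)}-\chi$ are controlled by Lemma 1(c):
$$
\sum_i(|r_i\varepsilon_i|+w_i)\,|\chi^{(i)}-\chi|\le\frac{C(1+s)(\|\varepsilon\|+\|w\|)}{\log\ell}+\tilde O(1)(1+\|\varepsilon\|_\infty)\approx0 .
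$$
The other remainders total $\tilde O(n^{-1/10})(\|\varepsilon\|+\|w\|)\approx0$. By the definition of $F$,
$$
\begin{aligned}
v^{\mathrm T}(I-t)v-\sum_iw_i(G^{(i)})^2-Y\approx{}&nG^2(s^2-\langle w\rangle)+2n^{-1/2}G\,\varepsilon^{\mathrm T}F\\
&+2n^{1/2}G\dot G\{\gamma(s^2-\langle w\rangle)+\langle dw\rangle\}.
\end{aligned}\tag{S16}
$$

*Step 2: $Q_1$ and $Q_2$.* The variable $F_i^{(j)}$ is a sum of two terms $B^{(j)}f_i^{(j)}$. Here $(B,f)$ is either $(-\dot G/\mu,\,dr)$ or $(-G/(2\mu^2),\,ar)$. Each contributes
$$
-2n^{-1/2}\sum_j\varepsilon_jB^{(j)}M_{jj}^{-1/2}g_j
$$
to $Q_1$, where $g$ is as in Lemma 2 with $b_i=G^{(i)}M_{ii}^{-1/2}$ and $b_0=G\mu^{-1/2}$.

Since $\|g\|=\tilde O(n^{1/2})$, (S15) allows us to replace $B^{(j)}M_{jj}^{-1/2}$ by $B\mu^{-1/2}$, at a cost of $\tilde O(1)\|\varepsilon\|_\infty$. Put
$$
J(f)=\langle rf\rangle/\mu-(1-\mu)s^2\langle f'\rangle,
$$
and extend $J$ linearly to $F$. Lemma 2 then gives
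$$
Q_1\approx2n^{-1/2}G\,\varepsilon^{\mathrm T}F-2n^{1/2}G\,J(F). \tag{S17}
$$

In $Q_2$, replace each $f_i^{(j)}$ by $f_i$. This costs $\tilde O(1)$, because $t_{ij}$ and $f_i^{(j)}-f_i$ are both $\tilde O(n^{-1/2})$. What remains is $n^{-1}$ times a sum of four bilinear forms in $t$, evaluated at vectors of norm $\tilde O(n^{1/2})$. As $\|t\|\le C$, we obtain $Q_2=\tilde O(1)$.

*Step 3: cancellation.* The terms in $\varepsilon^{\mathrm T}F$ cancel between (S16) and (S17). Since $J(ar)/\mu^2=\mu^{-3}\langle a(r^2-cs^2)\rangle$,
$$
\Gamma-Q-Y\approx n^{1/2}(G^2T-2G\dot GV_*),
$$
where
$$
\begin{aligned}
V_*&=J(dr)/\mu-\langle dw\rangle-\gamma(s^2-\langle w\rangle)\\
&=\langle d^2\rangle-(1-\mu)\mu^{-1}s^2(3s^2/\mu-\langle w\rangle)-\gamma(s^2-\langle w\rangle).
\end{aligned}
$$

Both $V$ and $V_*$ are $\tilde O(1)$. If $\dot G\ne0$, then $|T|\le CV^{1/2}$, and hence $s^2-\langle w\rangle=\tilde O(n^{-1/2})$. If also $|\langle w\rangle-1|\le n^{-1/4}$, then both $V$ and $V_*$ equal
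$$
\langle d^2\rangle-(1-\mu)(3-\mu)/\mu^2+\tilde O(n^{-1/4}).
$$
The remaining case is covered by the indicator in (S2), so $V_*$ may be replaced by $V$. Finally, the definition of $\Psi$ gives $G^2T-2G\dot GV=\chi^2\kappa(V)^2\mathcal A(S)$. This proves (S2). ∎
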